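# Rank–Error Trade-offs for Incremental Compression with Rounding, with Applications to Tensor-Train Reduced Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental compression methods enrich a reduced basis as snapshots arrive and round it when its rank becomes too large. The per-snapshot error bound of Shang, Guo and Peng for incremental tensor-train (TT) compression excludes rounding and does not control the rank. We determine what can be guaranteed when rounding is allowed. Suppose that all snapshots lie within $\delta$ of an $r$-dimensional space and have norm at most $2^T\delta$. A one-pass method, working in exact arithmetic, may keep $Lr$ linear combinations of them. Put $\Delta=1+\log T/\log L$. For $L\gtrsim\log^2T$, the smallest per-snapshot error that can be guaranteed for all $r$ is $\Theta(\sqrt\Delta)\,\delta$. It is attained by a randomized polynomial-time algorithm that keeps short sketches of the snapshots. For deterministic methods that see vector snapshots only through inner products with the vectors they hold, the optimal error is exponential in $\Delta$. As an application, we construct a TT reduced basis in one pass over TT-formatted data, with at most twice the reference ranks and an error bound for every snapshot. This construction saves storage when the mode sizes are large.

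## 1. Introduction

A reduced-order model needs a small space that approximates every solution in a parametric family. The benchmark is the Kolmogorov width, the smallest worst-case error of a space of given dimension. When the snapshots are too large to store, the space must be built as they arrive. Incremental SVD [2], hierarchical approximate POD [3] and Frequent Directions [4] do this for vectors, and [1, 5, 6, 7] treat tensors in TT format.

Shang, Guo and Peng [1] introduced LR-iTT, a deterministic method acting directly on TT-formatted snapshots. It projects each snapshot, enriches the basis if a residual exceeds a tolerance, and rounds when a rank exceeds a threshold. Their Theorem 4.1 bounds the error of every snapshot, provided that rounding is never performed. Their experiments show that rounding can reduce the ranks substantially. This raises a basic question: can some rounding strategy keep both the rank and the error of every snapshot within constant factors of the optimum?

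For the mean-square error of vector snapshots, Frequent Directions achieves this with rank $2r$. We show that for the worst-case error it is impossible, and we find the trade-off that holds instead. Let $\delta$ bound the $r$-dimensional width, let $2^T\delta$ bound the snapshot norms, and let $D\geq1$ be an integer. Our contributions are the following.

- **Incremental construction with controlled rounding.** We give a randomized algorithm with rank $O(DrT^{1/D})$ and per-snapshot error $O(\sqrt D)\,\delta$. A deterministic variant for vector snapshots has the same rank and error $O(6^D)\,\delta$. These bounds do not depend on the number or order of the snapshots.

- **Matching lower bounds.** For rank overhead $L\gtrsim\log^2T$, the square-root dependence is optimal among all methods that keep linear combinations of the data. The exponential dependence is necessary for deterministic methods based on inner products, a class that includes LR-iTT. With constant overhead, such methods can lose a factor $N^{c/\log\log N}$ on $N$ snapshots.

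- **Application to TT reduced bases.** For TT-formatted snapshots of order $d$, we obtain an accumulated tensor with at most twice the reference TT ranks and per-snapshot error $O(\sqrt{dD})\,\delta$.

We work in exact arithmetic and count stored vectors, not bits. The lower bounds are worst-case in $r$ and use streams with a very large dynamic range. No attempt is made to optimize constants.

Section 2 describes the model, and Section 3 presents the algorithm. Section 4 analyzes its error and cost. Section 5 proves the lower bounds and the main result, Theorem 5.4. Section 6 treats tensor trains, and Section 7 concludes.

## 2. One-pass rules and tensor-train representations

### 2.1. Streams and rules

Snapshots are matrices $A_1,\dots,A_N$ with $n$ rows, fixed before the algorithm runs. We write $a_t$ when they are vectors. For a subspace $U$ with orthogonal projector $P_U$, put $\operatorname{dist}(A,U)=\|(I-P_U)A\|_F$. The letters $c$ and $C$ denote positive absolute constants.

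For $T\geq1$, the snapshots form an **$(r,\delta,T)$-stream** if some space $V$ of dimension at most $r$ satisfies
$$\operatorname{dist}(A_t,V)\leq\delta\quad\text{and}\quad\|A_t\|_F\leq2^T\delta\qquad(1\leq t\leq N).$$

A **one-pass rule of rank $m$** produces spaces
$$U_0=\{0\},\qquad U_t\subseteq U_{t-1}+\operatorname{range}(A_t),\qquad\dim U_t\leq m.$$
Its error is $\max_t\operatorname{dist}(A_t,U_N)$. The choice of $U_t$ may be random and may depend arbitrarily on $A_1,\dots,A_t$ and on $r,\delta,T,N$. Thus scalar side information is free, but a discarded direction returns only if later data supply it.

An **inner-product rule** is a one-pass rule for vector snapshots of the form
$$B_t=[B_{t-1}\;\;a_t]\,\Gamma_t,\qquad U_t=\operatorname{range}(B_t),$$
where $\Gamma_t$ is a deterministic function of the parameters and of the Gram matrices of $[B_{s-1}\;\;a_s]$, $s\leq t$. With ties broken from the coefficient arrays, the methods of [2, 3, 4] are of this form. So are TT-ICE [5] and LR-iTT, with or without rounding, when there is one physical mode.

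We need one offline tool, based on the relaxation used in [8].

**Lemma 2.1 (Offline approximation).** *If matrices $M_1,\dots,M_p$ lie within $\rho$ of an $r$-dimensional space, a semidefinite program finds a space of dimension at most $2r$, inside the span of their columns, within $2\rho$ of each of them.*

*Proof.* Work in the span of the columns. Projecting the given space into this span shows that
$$0\preceq X\preceq I,\qquad\operatorname{tr}X\leq r,\qquad\operatorname{tr}M_i^T(I-X)M_i\leq\rho^2\quad(1\leq i\leq p)$$
is feasible. Find a solution with $2\rho^2$ in place of $\rho^2$. The spectral projector $P$ of $X$ on $[1/2,1]$ has rank at most $2r$, and $I-P\preceq2(I-X)$. $\square$

### 2.2. Accumulated tensor trains

Following [1], tensors $\mathbf A^t\in\mathbb R^{n_1\times\cdots\times n_d}$ are approximated by the slices $\boldsymbol\psi^t=\boldsymbol\psi(:,\dots,:,t)$ of an accumulated tensor $\boldsymbol\psi=\mathcal U_1\cdots\mathcal U_{d+1}$ in TT format [9], with ranks $r_1,\dots,r_d$ and $r_0=1$. The first $d$ cores form the reduced basis, and the last core holds the coefficients.

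For snapshots $a_t\otimes e\otimes\cdots\otimes e$ with a fixed unit vector $e$, enrichment and TT-rounding update the column space of the first core by a one-pass rule. Lower bounds for vectors therefore apply to these operations for every order $d$.

## 3. Incremental construction with hierarchical rounding

### 3.1. Enrichment and rounding

Fix a depth $D\geq1$ and put $K=\lfloor(6T)^{1/D}\rfloor+1$, so that $K^D>6T$. The algorithm has a sketched variant and, for vector snapshots, a deterministic variant. Its residual tolerance is $\tau=100\theta$, where
$$\theta=18\sqrt D\,\delta\quad\text{(sketched)},\qquad\theta=2^{D+2}\delta\quad\text{(deterministic)}.$$

**(a) Enrichment.** If the current snapshot satisfies $\operatorname{dist}(A_t,U)\leq\tau$, we *release* it and read the next one. Otherwise we add a *probe* $x\in\operatorname{range}(A_t)$ to $U$, such that
$$\operatorname{dist}(x,U)\geq\tau/2,\qquad\|x\|\leq4\|A_t\|_F.\tag{3.1}$$
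For a vector snapshot, $x=a_t$. Otherwise we draw $x=A_tg$, with $g$ standard Gaussian, until (3.1) holds.

**(b) Rounding schedule.** Probes are collected in groups of $2r$, which form the leaves of a $K$-ary tree of height $D$. A node rounds only what was added while it was active.

> **Algorithm 3.1.** Start with $U=\{0\}$ and call $\mathrm{Grow}(D)$.
>
> $\mathrm{Grow}(0)$: repeat the following step.
> - If $\operatorname{dist}(A_t,U)\leq\tau$, release $A_t$ and read the next snapshot. If there is none, halt and output $U$.
> - Otherwise, if this call has added $2r$ probes, return.
> - Otherwise, add a probe to $U$.
>
> $\mathrm{Grow}(j)$, $j\geq1$:
> 1. Set $U^0\leftarrow U$ and call $\mathrm{Grow}(j-1)$ $K$ times.
> 2. If $j=D$, report failure.
> 3. Compute $Y\subseteq U$ by (c) or (d), and set $U\leftarrow U^0+Y$.

The *items* of a call are the snapshots released and the probes added during it.

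**(c) Sketched rounding.** Each call of positive height draws its own matrix $S\in\mathbb R^{k\times n}$ with independent $N(0,1/k)$ entries, where $k=\lceil CD^2(3rKD+\log N)\rceil$. It records $SM$ for each of its items $M$. Let $V'$ be the space from Lemma 2.1 for the sketched snapshots, with $\rho=\sqrt2\,\delta$. Let $X'$ be spanned by the at most $r$ leading left singular vectors of the matrix of sketched probes. Set
$$Y=\{u\in U:\ Su\in P_{SU}(V'+X')\}.$$

**(d) Deterministic rounding.** Each item $M$ has a stored approximation $\widetilde M\in U$, initially $P_UM$. At height $j$, compute $V'$ and $X'$ as in (c), but from these approximations and with $\rho=3^{j-1}(\tau+\delta)$. Set $Y=V'+X'$. Then project the approximations of the call's items onto the new $U$.

In either variant, the algorithm also fails if the semidefinite program finds no solution.

### 3.2. Comparison with existing algorithms

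Step (a) combines the residual test of [1, 2, 5] with the adaptive range finder [10]. The tree is the merge-and-reduce scheme of Bentley and Saxe [11]; a tree of truncations is also used in [3]. Filtering a stream before merging is an idea used by Cohen-Addad, Woodruff and Zhou [12], and [13] removes the remaining overhead for several objectives that are sums over the data. Counting enrichments by a determinant is familiar from greedy reduced bases [14] and online subspace methods [15, 16]. Here the count must remain valid although earlier enrichments have been partly discarded.

The closest work on the worst-case error is that of Esfandiari et al. [17]. They keep $O(r\log^2(N\kappa))$ snapshots, where $\kappa$ is an online condition number, and estimate the largest distance to every $r$-dimensional space within a factor $O(\sqrt r\log(N\kappa))$. Their lower bound concerns that estimation problem. We ask for one good space, whose dimension may exceed $r$, and obtain an error factor independent of $r$.

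## 4. Theoretical properties

Throughout this section, the input is an $(r,\delta,T)$-stream, $Q=I-P_V$, and $W=2rK^D$ is the largest possible number of probes.

### 4.1. Approximation properties

**Lemma 4.1 (Rank).** *Almost surely, $\dim U\leq3rKD\leq21DrT^{1/D}$ at all times.*

*Proof.* Each sketch is almost surely injective on the space that it rounds, so $\dim Y\leq3r$. A completed call therefore adds at most $3r$ dimensions. At any time, at most $K-1$ completed calls of each height below $D$ and one active call contribute. $\square$

The next lemma is a standard affine embedding property; see [18].

**Lemma 4.2 (Gaussian sketches).** *Let $Z$ be an orthonormal basis of a space $U$ of dimension at most $m$, let $M$ be a matrix, and let $0<\eta\leq1$. If $S$ is a Gaussian sketch with at least $C\eta^{-2}(m+\log(2/p))$ rows, then with probability at least $1-p$:*

1. *$(1-\eta)\|M-B\|_F^2\leq\|S(M-B)\|_F^2\leq(1+\eta)\|M-B\|_F^2$ for every $B$ with columns in $U$;*
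2. *$\|Z(SZ)^+SM-P_UM\|_F\leq\eta\operatorname{dist}(M,U)$.*

*Proof.* See Appendix A. $\square$

We now bound the effect of all roundings on snapshots and probes.

**Lemma 4.3 (Error after rounding).** *The following statements hold with probability at least $1-2^{-7r}$ in the sketched variant, and always in the deterministic variant.*

1. *Every semidefinite program succeeds. Every released snapshot stays within $(2\tau^2+16D\delta^2)^{1/2}$ of $U$ in the sketched variant, and within $3^D(\tau+\delta)$ in the deterministic variant.*
2. *Each probe $x$ has a number $\gamma(x)$ that bounds $\|Qx\|^2$ and bounds $\operatorname{dist}(x,U)^2$ at all times after $x$ is added. Moreover, $\sum_x\gamma(x)\leq W\theta^2/4$.*

*Proof.* The space returned by a call stays inside $U$ until its parent rounds. For each item, it is therefore enough to follow the at most $D$ roundings of the calls that contain it.

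*Sketched variant.* A sketch affects nothing before its own rounding, so it is independent of the space and items to which it is applied. Apply Lemma 4.2 with $\eta=1/(4D)$ to each of the at most $D(N+W)$ pairs of a call and an item $M$. Apply it also to $QM$, with the zero space. By the choice of $k$, all these conclusions hold with probability at least $1-2^{-8r}$.

In particular, $\|SQM\|_F^2\leq2\|QM\|_F^2$. Hence Lemma 2.1 applies, and within each call
$$\operatorname{dist}(SA_t,V')^2\leq8\delta^2,\qquad\sum_x\operatorname{dist}(Sx,X')^2\leq2\sum_x\|Qx\|^2.\tag{4.1}$$
For $Y'=V'$ or $Y'=X'$, Pythagoras gives
$$\operatorname{dist}(SM,P_{SU}Y')^2\leq\operatorname{dist}(SM,SU)^2+\operatorname{dist}(SM,Y')^2.$$
If $U^+$ is the rounded space, it follows that
$$(1-\eta)\operatorname{dist}(M,U^+)^2\leq(1+\eta)\operatorname{dist}(M,U)^2+\operatorname{dist}(SM,Y')^2.$$
Since $((1+\eta)/(1-\eta))^D\leq e^{2/3}<2$, iteration proves statement 1. It also shows that we may take
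$$\gamma(x)=\|Qx\|^2+2\sum\operatorname{dist}(Sx,X')^2,$$
summed over the roundings that contain $x$. By (4.1), $\sum_x\gamma(x)\leq5D\sum_x\|Qx\|^2$.

It remains to bound this last sum. For a fixed matrix $M$, we have $\mathbb E\|Mg\|^4\leq3\|M\|_F^4$. The Paley–Zygmund and Markov inequalities then show that (3.1) holds with probability at least $3/16-1/16=1/8$. Also $\mathbb E\exp(\|QA_tg\|^2/4\delta^2)\leq\sqrt2$. Conditionally on the past, each probe therefore satisfies
$$\mathbb E\exp(\|Qx\|^2/4\delta^2)\leq8\sqrt2<12.$$
This bound also holds when $x=a_t$. Consequently $\sum_x\|Qx\|^2\leq16W\delta^2$, except with probability $(12e^{-4})^W\leq4^{-W}\leq2^{-8r}$. Thus $\sum_x\gamma(x)\leq80DW\delta^2\leq W\theta^2/4$.

*Deterministic variant.* Suppose the stored snapshots have error at most $\epsilon$. They then lie within $\epsilon+\delta$ of $V$, and rounding leaves an error of at most $\epsilon+2(\epsilon+\delta)$. Starting from $\epsilon=\tau$, this gives $\epsilon+\delta\leq3^j(\tau+\delta)$ after height $j$, proving statement 1.

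Let $X$ be the matrix of probes of a call of height $j$. We claim that $\|X-\widetilde X\|_F\leq(2^j-1)\|QX\|_F$ when the call returns. This is clear for $j=0$. Summing squares over the children gives the factor $2^{j-1}-1$ before rounding. The rounding adds at most $\|Q\widetilde X\|_F\leq2^{j-1}\|QX\|_F$, which proves the claim.

Let $\gamma(x)$ be $\|Qx\|^2$ plus the sum of the squared errors of $x$ after each rounding. Then $\sum_x\gamma(x)\leq4^{D+1}W\delta^2=W\theta^2/4$. $\square$

The following lemma shows that enrichment cannot continue indefinitely, even though directions are being discarded.

**Lemma 4.4 (Number of leaves).** *If statement 2 of Lemma 4.3 holds, fewer than $K^D$ leaves return.*

*Proof.* Suppose that all leaves return. Call a probe *good* if $\gamma(x)\leq\theta^2$. At most $W/4$ probes are not good, so at least half of the leaves contain $r$ good probes.

For a set $J$ of good probes, define
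$$M_J=\theta^{-2}\sum_{x\in J}xx^T,\qquad\operatorname{vol}(J)=\det(I+M_J).$$
Let $\nu_i$ be the largest $\operatorname{vol}(J)$ over sets of at most $r$ good probes from the first $i$ leaves. This sequence is nondecreasing and $\nu_0=1$. By (3.1), $\theta\geq4\delta$ and Hadamard's inequality,
$$\nu_i\leq(1+4^T)^r\leq2^{3Tr}.\tag{4.2}$$

Suppose that leaf $i$ contains a set $J'$ of $r$ good probes, and let $J$ attain $\nu_{i-1}$. Put $E=I-P_U$, with $U$ taken at the start of this leaf. We have
$$(I+M_J)^{-1}\succeq E(I+EM_JE)^{-1}E,$$
as follows by restricting $z$ to the range of $E$ in $y^T(I+M_J)^{-1}y=\max_z\{2z^Ty-z^T(I+M_J)z\}$. The matrix determinant lemma now gives
$$\frac{\operatorname{vol}(J\cup J')}{\operatorname{vol}(J)}\geq\frac{\det(I+EM_JE+EM_{J'}E)}{\det(I+EM_JE)}\geq\Big(\frac{\tau^2}{4\theta^2}\Big)^re^{-r}.\tag{4.3}$$
For the numerator, we used that the Gram–Schmidt residuals of the vectors $Ex$, $x\in J'$, are at least $\tau/2$. For the denominator, we used $\operatorname{tr}EM_JE\leq r$.

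Next split each probe as $P_Vx+Qx$, and write $M=M_{J\cup J'}$. Then $M\preceq2P_VMP_V+2QMQ$ and $\operatorname{tr}QMQ\leq2r$. Hence
$$\operatorname{vol}(J\cup J')\leq e^{4r}\,2^r\det(I+P_VMP_V).$$
The last determinant is the sum of the Gram determinants of all subsets of the vectors $P_Vx/\theta$. There are at most $4^r$ subsets. Those of size greater than $r$ contribute zero, and each other subset contributes at most $\nu_i$. Thus $\operatorname{vol}(J\cup J')\leq(8e^4)^r\nu_i$.

Together with (4.3), this yields
$$\nu_i\geq\Big(\frac{10^4}{32e^5}\Big)^r\nu_{i-1}\geq2^r\nu_{i-1}.$$
By (4.2), $K^D/2\leq3T$. This contradicts the choice of $K$. $\square$

Combining these lemmas gives the approximation property.

**Theorem 4.5.** *On an $(r,\delta,T)$-stream, Algorithm 3.1 is a one-pass rule of rank at most $21DrT^{1/D}$.*

1. *The sketched variant has error at most $2600\sqrt D\,\delta$ with probability at least $1-2^{-7r}$.*
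2. *For vector snapshots, the deterministic variant is an inner-product rule with error at most $401\cdot6^D\delta$.*

*For vector snapshots, $T$ may be replaced by $N$, and then no bound on the norms is needed.*

*Proof.* Lemmas 4.3 and 4.4 exclude failure. Lemmas 4.1 and 4.3 give the bounds. The deterministic variant can be executed in Gram–Schmidt coordinates, using only inner products. Finally, a vector snapshot produces at most one probe, so $K^D>N$ prevents all leaves from returning, without Lemma 4.4. $\square$

**Remark 4.6 (Rank adaptivity).** The rank $r$ need not be known. Use the guesses $1,2,4,\dots$ in turn. On failure, keep the current space and start a new run on the remaining snapshots. Output the sum of the spaces. The snapshot error bound uses $V$ only to ensure that the semidefinite programs succeed, so it also covers snapshots released by failed runs. With probability at least $0.99$, the error bounds are unchanged and the rank bound grows by a factor of at most four.

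### 4.2. Complexity analysis

Write $m=3rKD$. Apart from the incoming snapshot, the algorithm holds $m$ data-dependent vectors of length $n$. The deterministic variant stores $m$ coefficients per item, like the last core in [1]. The sketched variant stores $Dk=O(D^3(m+\log N))$ numbers per column of each item. The root sketch is never used for rounding, so Lemma 4.2(2) recovers the final coefficients from it with a constant loss.

At most $D$ Gaussian matrices are active at once. They are independent of the data and are not counted in the rank; storing them explicitly takes $Dkn$ numbers. The expected running time is polynomial.

## 5. Lower bounds

### 5.1. Postponed perturbations

Both constructions use snapshots of rapidly increasing size. This lets us postpone deciding how earlier snapshots deviate from the reference space, provided that the postponed choices span few dimensions.

Divide the indices into consecutive batches $I_1,I_2,\dots$, and fix spaces $\mathcal Z_b\subseteq\mathbb R^{I_b}$. A *weight* is an element of $\bigoplus_b\mathcal Z_b\subseteq\mathbb R^N$. Before batch $b$, we name a space $\mathcal P_b$ of weights supported on earlier batches. A weight is *protected at $b$* if its restriction to the earlier batches lies in $\mathcal P_b$.

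**Lemma 5.1 (Realization of weights).** *Suppose that $\dim\mathcal P_b+\dim\mathcal Z_b\leq r$ for all $b$, and let $R\geq2$. One can construct, batch by batch, vectors $c_s\in\mathbb R^r$ and a linear map $\xi$ from weights to $\mathbb R^r$ such that, for $s\in I_b$,*
$$\|c_s\|\leq R^b,\qquad\|\xi(w)\|\leq\frac{2\|w\|}R,\qquad|\xi(w)^Tc_s-w(s)|\leq\frac{2\|w\|}R,$$
*the last inequality holding whenever $w$ is protected at $b$.*

*Proof.* Choose an isometry $J_b:\mathcal Z_b\to\mathbb R^r$ whose range is orthogonal to $\xi(\mathcal P_b)$. With $\mathbf 1_s$ the indicator of $s$, set
$$c_s=R^bJ_bP_{\mathcal Z_b}\mathbf 1_s,\qquad\xi(w)=\sum_bR^{-b}J_b(w|_{I_b}).$$
If $w$ is protected at $b$, the earlier batches contribute zero to $\xi(w)^Tc_s$, and batch $b$ contributes $w(s)$. A geometric series bounds the later contributions, and also $\|\xi(w)\|$. $\square$

We work in $\mathbb R^r\oplus\mathcal N$, where $\mathcal N$ is an auxiliary Euclidean space. We maintain a linear map $\Phi$ from $\mathbb R^r$ into this space, initially the inclusion. Snapshot $s$ is $a_s=\Phi c_s$, with the current $\Phi$. To *tilt by $z\in\mathcal N$ along $w$* means
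$$\Phi\leftarrow\Phi+z\,\xi(w)^T.$$
If $w$ is protected at the batch of $s$, the tilt moves $\Phi c_s$ by $w(s)z$, up to an error of norm at most $2\|z\|\|w\|/R$.

In the next two theorems, $q\geq48D$ is a power of two and $\delta=2$.

### 5.2. Arbitrary one-pass rules

At each of $D$ levels, we introduce many more directions than the rule can keep. Some snapshot is displaced along a lost direction at many levels. Final tilts, which the rule never sees, cancel these displacements and keep the width bounded.

**Theorem 5.2.** *Let $r=6Dq^{3D+2}$. There is a random $(r,\delta,q^{6D})$-stream of vectors on which every one-pass rule of rank at most $qr/(48D)$ has error at least $\sqrt D\,\delta/3$ with probability at least $3/4$.*

*Proof.* Put $G=q^3$ and $F_j=G^{D+1-j}$ for $1\leq j\leq D$. The rank is at most $m=G^{D+1}/8$.

Take the normalized indicator vectors of the graphs of polynomials of degree less than $q/2$ over $\mathbb F_q$. Since $q^{q/2}\geq F_1$, we obtain unit vectors $\phi_1,\dots,\phi_{F_1}\in\mathbb R^{q^2}$ with pairwise inner products in $[0,1/2]$.

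*The stream.* There are $G^D$ batches. The snapshots of each batch are indexed by $\alpha\in[F_1]\times\cdots\times[F_D]$. Batch $b$ has an independent, uniformly random index $\sigma^b$ in this set. Define the following weights, supported on batch $b$:
$$\pi_j^b(\alpha)=\prod_{i\leq j}\phi_{\alpha_i}^T\phi_{\sigma_i^b},\qquad w^b_{j,\beta}(\alpha)=\pi^b_{j-1}(\alpha)\,\mathbf 1[\alpha_j=\beta].$$
Here $1\leq j\leq D$, $\beta\in[F_j]$ and $\pi^b_0=1$. Let $e^b_{j,\beta}$ be an orthonormal basis of $\mathcal N$.

For $0\leq j\leq D$, partition the batches into consecutive *level-$j$ pools* of $G^j$ batches. When a level-$(j-1)$ pool has been presented, tilt by $e^b_{j,\beta}$ along $w^b_{j,\beta}$ for all its batches $b$ and all $\beta$. After the stream ends, make final tilts by $-e^b_{j,\sigma^b_j}$ along $\pi^b_j$ for all $b$ and $j$.

*Protection.* A presented batch is at *stage $j$* if its level-$(j-1)$ pool is complete and its level-$j$ pool is not. For such a batch, put in the protected space all weights $\pi_i^b$, and all $w^b_{i,\beta}$ with $i>j$. Use the actual values of $\sigma^b_1,\dots,\sigma^b_{j-1}$ and all possible values of the remaining coordinates. By multilinearity in the vectors $\phi$, these weights span at most
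$$j-1+\sum_{i=j}^Dq^{2(i-j+1)}+\sum_{i=j+1}^Dq^{2(i-j)}F_i\leq4F_j/q$$
dimensions. Fewer than $G^j$ batches are at stage $j$, so each protected space has dimension at most $4Dq^{3D+2}$.

Let $\mathcal Z_b$ be spanned by the weights of batch $b$ over all values of $\sigma^b$. Its dimension is at most $2F_1$. Thus Lemma 5.1 applies, and every weight is protected at all batches before its tilt. Moreover, the snapshots up to the end of a level-$j$ pool do not depend on $\sigma^b_j$ for any $b$ in that pool.

There are at most $3N$ tilts, and all their weights have norm at most $\sqrt N$. With $R=600N^{3/2}$, the errors of Lemma 5.1 sum to at most $0.01$, as do the norms $\|\xi(w)\|$. Hence $\|a_s\|\leq2R^{G^D}$. Since $N\leq q^{6D^2}$, we have $G^D\log_2R\leq q^{6D}$, as required.

*The width.* Let $\Phi$ be the final map and let $s=(b,\alpha)$. Up to an error of $0.01$,
$$\Phi c_s-a_s=\sum_{j=1}^D\Big(\pi^b_{j-1}(\alpha)\,e^b_{j,\alpha_j}-\pi^b_j(\alpha)\,e^b_{j,\sigma^b_j}\Big).$$
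Terms with $\alpha_j=\sigma^b_j$ vanish. At every other index, $\pi^b_j(\alpha)\leq\pi^b_{j-1}(\alpha)/2$. The squared norm of the sum is therefore at most $\frac54\sum_{i\geq0}4^{-i}=\frac53$. Every snapshot lies within $\delta=2$ of $\operatorname{range}(\Phi)$.

*The error.* Define functionals on $\mathbb R^r\oplus\mathcal N$ by
$$\lambda^b_{j,\beta}(x,y)=(e^b_{j,\beta})^Ty-\xi(w^b_{j,\beta})^Tx.$$
Together they form a map $\Lambda$ of norm at most $1.01$. Each functional vanishes on all snapshots presented after its tilt.

For a level-$j$ pool $\mathcal O$ ending at time $t$, let $\Lambda_{\mathcal O}$ collect the $G^{D+1}$ functionals $\lambda^b_{j,\beta}$ with $b\in\mathcal O$. Then
$$\Lambda_{\mathcal O}U_N\subseteq\Lambda_{\mathcal O}U_t.\tag{5.1}$$
Let $\ell^b_{j,\beta}$ be the diagonal entries of the orthogonal projector onto $\Lambda_{\mathcal O}U_t$. They sum to at most $m$ and are independent of the $\sigma^b_j$ with $b\in\mathcal O$. Consequently
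$$\mathbb E\,\frac1{G^D}\sum_b\sum_j\ell^b_{j,\sigma^b_j}\leq\frac{Dm}{G^{D+1}}=\frac D8.$$
With probability at least $3/4$, some batch $b$ has $\sum_j\ell^b_{j,\sigma^b_j}\leq D/2$.

Let $a$ be the snapshot $(b,\sigma^b)$. Up to an error of norm $0.01$, the vector $\Lambda a$ equals $-1$ in the $D$ coordinates $(b,j,\sigma^b_j)$ and zero elsewhere. The $D$ pools containing $b$ use disjoint coordinates. By (5.1), every $u\in U_N$ satisfies
$$1.01\,\|a-u\|\geq\Big(\sum_j\big(1-\ell^b_{j,\sigma^b_j}\big)\Big)^{1/2}-0.01\geq\sqrt{D/2}-0.01.$$
Hence $\|a-u\|\geq\frac23\sqrt D$. $\square$

### 5.3. Inner-product rules

Fix an inner-product rule. Call two streams of length $t$ *equivalent* if they produce the same Gram matrices and the same $B_t$. Appending the same snapshot preserves equivalence. If an orthogonal map $O$ fixes $U_t$ pointwise, then $(Oa_s)_{s\leq t}$ is equivalent to $(a_s)_{s\leq t}$.

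Discarded directions can therefore be rotated without the rule noticing. We use this to turn the uncertainty created at one level into the perturbation at the next.

**Theorem 5.3.** *Let $r=3Dq^3$ and $N=q^{4D}$. For every inner-product rule of rank at most $qr/(48D)$, there is an $(r,\delta,q^{6D})$-stream of $N$ vectors on which its error is at least $\big(\frac12(3/2)^D-1\big)\delta$.*

*Proof.* Both $r$ and the rank are at most $q^4/16$.

*Equiangular vectors.* We use a finite-plane construction in the spirit of [19]. Let $H$ be a Hadamard matrix with rows and columns indexed by $\mathbb F_q$. For $(u,v,h)\in\mathbb F_q^3$, form a vector indexed by $\mathbb F_q^2\sqcup\mathbb F_q$. It has entry $H(h,x)$ at $(x,ux+v)$, entry $1$ at $u$, and zeros elsewhere. Distinct vectors have inner product $\pm1$. After normalization, we obtain unit vectors $\phi_1,\dots,\phi_{q^3}\in\mathbb R^{q^2+q}$ with pairwise inner products $\pm\mu$, where $\mu=1/(q+1)$.

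Put $\omega=2/(1-\mu^2)$. Since $1+\omega^2\mu^2=(\omega-1)^2$, any orthonormal vectors $e_\alpha$ satisfy
$$\|e_\alpha-\omega(\phi_\alpha^T\phi_\beta)e_\beta\|=\omega-1\qquad\text{for all }\alpha,\beta,\tag{5.2}$$
including $\alpha=\beta$.

*A provisional stream.* Consider a tree of height $D$ in which each internal node has $q$ groups of $q^3$ children. Its leaves are the snapshots, each forming its own batch with $\mathcal Z_b=\mathbb R$. Let $\mathcal N$ have an orthonormal basis $e_v$ indexed by the nodes. A node $v$ of height $j$ has radius $\rho_v=(3/2)^j$. Traverse the tree in depth-first order, with the following operations.

1. **Finish a leaf $s$.** Present $a_s=\Phi c_s$ and put $w_s=\mathbf 1_s$.

2. **Close a group $g=(v_\alpha)$** once all its nodes are finished. Put $p_\alpha=\rho_{v_\alpha}e_{v_\alpha}/(\omega-1)$, and tilt by $p_\alpha$ along $w_{v_\alpha}$ for every $\alpha$. The vectors $e_{v_\alpha}$ are now *used*. Define
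$$w_{g,\beta}=\sum_\alpha(\phi_\alpha^T\phi_\beta)\,w_{v_\alpha},\qquad z_{g,\beta}=-\omega p_\beta.$$

3. **Finish an internal node $u$** once all its groups are closed, say at time $t$. Let $\mathcal N_u$ be the span of the $q^4$ vectors $e_v$ of its children. Let $\mathcal F\subseteq\mathcal N_u$ consist of the vectors orthogonal to $U_t$, to $\operatorname{range}(\Phi)$ and to $z_{g,1}$ for every group $g$ of $u$. Choose a group $g^*$ of $u$, an index $\beta^*$ and a unit vector $f\in\mathcal F$ with
$$f^Tz_{g^*,\beta^*}=\rho_u.\tag{5.3}$$
Put $w_u=w_{g^*,\beta^*}$. Tilt by $z_{g^*,\beta^*}-\rho_uf$ along $w_u$. For the other groups of $u$, tilt by $z_{g,1}$ along $w_{g,1}$.

The choice (5.3) is possible. The codimension of $\mathcal F$ in $\mathcal N_u$ is at most $q^4/4$, so for some child $v$ the projection of $e_v$ onto $\mathcal F$ has norm at least $\sqrt3/2$. The corresponding $z_{g,\beta}$ has norm $2\rho_v/(1+\mu^2)\geq1.9\rho_v$, and so its projection has norm greater than $\rho_u$. Since $\dim\mathcal F\geq2$, a unit vector gives equality in (5.3). Note that $f$ remains orthogonal to $\operatorname{range}(\Phi)$ after the tilts in operation 3.

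A node is *waiting* if it is finished and belongs to no closed group. A group is *undecided* if it is closed and its parent is unfinished. Before each leaf, protect the span of all $w_v$ for waiting nodes and all $w_{g,\beta}$ for undecided groups. Its dimension is at most $D(q^3+q(q^2+q))<r$. Every weight used later is a combination of these weights and of indicators of leaves not yet presented. Thus every weight is protected at all batches before its tilts.

Including one final tilt below, there are at most $3N$ tilts. Each has $\|z\|\leq2(3/2)^D$ and $\|w\|\leq\sqrt N$. With $R=12(3/2)^DN^{3/2}$, each incurs an error of at most $1/(3N)$. Also $\|a_s\|\leq2R^N$ and $N\log_2R\leq q^{6D}$.

*The invariant.* Let $\mathcal H_v$ be the span of the basis vectors of $\mathcal N$ that are unused when $v$ is finished. We claim that the following holds after every operation.

> Choose any unit vectors $y_v\in\mathcal H_v$ for the waiting nodes and any indices $\beta_g$ for the undecided groups. Then some stream $(a'_s)$ equivalent to the provisional one satisfies
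> $$\Big\|a'_s-\Phi c_s-\sum_v\rho_vw_v(s)\,y_v-\sum_gw_{g,\beta_g}(s)\,z_{g,\beta_g}\Big\|\leq1+\frac h{3N}\tag{5.4}$$
> for all presented $s$, where $h$ is the number of tilts so far.

When a leaf $s$ is finished, append $a'_s=a_s$. Its residual in (5.4) is $\|y_s\|=1$, and the earlier residuals are unchanged.

When a group $g$ is closed, let $\beta=\beta_g$ be given. Apply the preceding invariant with
$$\rho_{v_\alpha}y_{v_\alpha}=p_\alpha-\omega(\phi_\alpha^T\phi_\beta)\,p_\beta.$$
By (5.2), $y_{v_\alpha}$ is a unit vector. It belongs to $\mathcal H_{v_\alpha}$, because the basis vectors of the group were unused until now. The terms $p_\alpha$ are absorbed by the tilts. The remaining terms sum to $w_{g,\beta}(s)z_{g,\beta}$.

When an internal node $u$ is finished, let $y_u$ and the other choices be given. The vector $y_u$ is orthogonal to $\mathbb R^r$ and to all used basis vectors. It is therefore orthogonal to $f$, $U_t$ and $\operatorname{range}(\Phi)$. Let $O$ be the reflection that exchanges $f$ and $y_u$. It fixes $U_t$, the new $\operatorname{range}(\Phi)$, and the vectors $z_{g,\beta}$ of the groups that remain undecided. Every other waiting node $v$ was finished before the first leaf of $u$. Hence $f,y_u\in\mathcal H_v$, and $O\mathcal H_v=\mathcal H_v$.

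Apply the preceding invariant with $Oy_v$ for these nodes, with $\beta^*$ for $g^*$, and with index $1$ for the other groups of $u$. The new tilts absorb the contribution of these groups except for $\rho_uw_u(s)f$. Now apply $O$ to the resulting stream. This preserves equivalence, replaces $f$ by $y_u$, and replaces $Oy_v$ by $y_v$. The invariant follows.

*Conclusion.* At the end, only the root $u$ is waiting. Take $y_u=e_u$, and let $(a'_s)$ be the stream from (5.4). Its norms are those of the provisional stream. A final tilt by $\rho_ue_u$ along $w_u$ gives an $r$-dimensional space within $\delta=2$ of every $a'_s$.

Following the selected children from the root leads to a leaf $s$ with $w_u(s)=1$. The vector $e_u$ is orthogonal to $U_N$ and, before the final tilt, to $\operatorname{range}(\Phi)$. Hence (5.4) gives
$$\operatorname{dist}(a'_s,U_N)\geq e_u^Ta'_s\geq(3/2)^D-2.\qquad\square$$

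### 5.4. The optimal trade-off

Let $\mathcal E(L,T)$ be the infimum of the numbers $\chi$ with the following property: for all $r$, $\delta$ and problem sizes, some one-pass rule of rank at most $Lr$ has error at most $\chi\delta$, with probability at least $1/2$, on each $(r,\delta,T)$-stream. Define $\mathcal E_{\rm ip}(L,T)$ in the same way for inner-product rules and vector snapshots.

**Theorem 5.4.** *There are absolute constants $c,C,C_0>0$ such that, for $T\geq2$, $L\geq C_0\log_2^2T$ and $\Delta=1+\log T/\log L$,*
$$c\sqrt\Delta\leq\mathcal E(L,T)\leq C\sqrt\Delta,\qquad c\,2^{c\Delta}\leq\mathcal E_{\rm ip}(L,T)\leq2^{C\Delta}.$$

*Proof.* For the upper bounds, take $D=\lceil4\log T/\log L\rceil\leq4\Delta$. Then $T^{1/D}\leq L^{1/4}$, and $21D\leq\sqrt L$ if $C_0$ is large. Apply Theorem 4.5.

For the lower bounds, take $D=\lfloor\log T/(18\log L)\rfloor\leq L$. If $D\geq1$, choose a power of two $q\in[48LD,96LD)$. Then $q\leq L^3$, so $q^{6D}\leq T$, and Theorems 5.2 and 5.3 apply. Bounded values of $D$ are covered by a stream of $\lceil2Lr\rceil$ orthonormal vectors with $\delta=1$, on which every rule has error at least $1/\sqrt2$. $\square$

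Theorems 5.2 and 5.3 also apply to constant overhead $L$, by taking $q\asymp LD$. For every fixed $L$, no one-pass rule guarantees a bounded error factor. Along an infinite sequence of sizes, inner-product rules lose a factor of at least $\exp(c_Lr^{1/4})$, and also at least $N^{c_L/\log\log N}$, where $c_L>0$ depends on $L$.

A loss of $N^{\Omega(1/\log\log N)}$ persists at rank $O(r\log N)$, by taking $q\asymp D^3$. At rank $O(r\log N)$, the sketched variant has error $O(\sqrt{\log N})\,\delta$ on vector snapshots of any magnitude.

## 6. A TT reduced basis from streaming TT data

We now apply Algorithm 3.1 to the fibers in each mode. The coefficients are recovered from a product sketch, as in the one-pass Tucker method of [20].

**Theorem 6.1.** *Let $\mathbf A^1,\dots,\mathbf A^N$ be given in TT format, with $\|\mathbf A^t\|_F\leq2^T\delta$. Suppose that an accumulated tensor $\bar{\boldsymbol\psi}$ with ranks $r_1,\dots,r_d$ satisfies $\|\mathbf A^t-\bar{\boldsymbol\psi}^t\|_F\leq\delta$ for all $t$. Given these ranks, $\delta$, $T$, $N$ and $D$, a randomized one-pass algorithm acting on TT cores returns, with probability at least $0.9$, an accumulated tensor $\boldsymbol\psi$ with ranks at most $2r_1,\dots,2r_d$ such that*
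$$\|\mathbf A^t-\boldsymbol\psi^t\|_F\leq C\sqrt{dD}\,\delta\qquad(1\leq t\leq N).$$
*In mode $i$, it holds at most $m_i=21D\bar r_iT^{1/D}$ data-dependent vectors of length $n_i$, where $\bar r_i=\max\{r_{i-1}r_i,\lceil\log_2d\rceil\}$. Its remaining data-dependent storage per snapshot is polynomial in $d$, the $m_i$, the input ranks and $\log N$, independently of the mode sizes.*

*Proof. Fiber spaces.* The mode-$i$ fibers of $\bar{\boldsymbol\psi}$ span at most $r_{i-1}r_i$ dimensions. Orthogonalize the cores of $\mathbf A^t$ toward core $i$. The unfolding of that core with $n_i$ rows then has the same distance to every subspace as the matrix of all mode-$i$ fibers. Feed it to the sketched variant with rank parameter $\bar r_i$.

Except with probability $\sum_i2^{-7\bar r_i}\leq2^{-6}$, this gives orthonormal bases $Z_i$ whose projectors $P_i$, acting in mode $i$, satisfy
$$\|(I-P_i)\mathbf A^t\|_F\leq\epsilon:=2600\sqrt D\,\delta.$$
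The projectors commute, so $P=P_1\cdots P_d$ satisfies $\|\mathbf A^t-P\mathbf A^t\|_F\leq\sqrt d\,\epsilon$.

*Coefficients.* During the same pass, record $(\Omega_1\otimes\cdots\otimes\Omega_d)\mathbf A^t$ in TT format. Here the $\Omega_i$ are independent Gaussian sketches with $\lceil Cd(m_i+\log(2Nd))\rceil$ rows. This record determines $\widehat P\mathbf A^t$, where
$$\widehat P_i=Z_i(\Omega_iZ_i)^+\Omega_i,\qquad\widehat P=\widehat P_1\cdots\widehat P_d.$$
For a tensor $\mathbf M$ independent of $\Omega_i$, Lemma 4.2(2) and the Cauchy–Schwarz inequality give
$$\|(\widehat P_i-P_i)\mathbf M\|_F\leq d^{-1/2}\|(I-P_i)\mathbf M\|_F,\qquad\|\widehat P_i\mathbf M\|_F\leq\sqrt{1+1/d}\,\|\mathbf M\|_F.$$
We use these inequalities $O(Nd^2)$ times, and all uses succeed with probability at least $0.95$. Applying them factor by factor in
$$\widehat P-P=\sum_i\widehat P_1\cdots\widehat P_{i-1}(\widehat P_i-P_i)P_{i+1}\cdots P_d$$
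gives $\|\mathbf A^t-\widehat P\mathbf A^t\|_F\leq3\sqrt d\,\epsilon$. In the same way, $\|\widehat P(\mathbf A^t-\bar{\boldsymbol\psi}^t)\|_F\leq2\delta$.

*Assembly.* The map $\widehat P$ does not increase TT ranks. For each $i$, the unfoldings of the tensors $\widehat P\mathbf A^t$ with the first $i$ modes as rows therefore lie within $2\delta$ of a common $r_i$-dimensional space. Lemma 2.1 gives a space $V_i$ of dimension at most $2r_i$ within $4\delta$ of all of them. The required inner products are core contractions.

Define nested spaces by $E_0=\mathbb R$ and $E_i=P_{E_{i-1}\otimes\mathbb R^{n_i}}V_i$. Let $\Pi_i$ be the projector onto $E_i$ acting on the first $i$ modes, with $\Pi_0=I$. For $\mathbf M=\widehat P\mathbf A^t$,
$$\|(\Pi_{i-1}-\Pi_i)\mathbf M\|_F\leq\|\Pi_{i-1}(I-P_{V_i})\mathbf M\|_F\leq4\delta.$$
As in the proof of [1, Theorem 4.1], these increments are mutually orthogonal. Hence $\boldsymbol\psi^t=\Pi_d\widehat P\mathbf A^t$ has error at most $\sqrt d\,(3\epsilon+4\delta)$. Orthonormal bases of the nested spaces give the TT cores. $\square$

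The sketches make this construction a saving only when the mode sizes exceed the sketch sizes. By Section 2.2, the lower bounds of Section 5 apply to the number of vectors kept in the first mode.

## 7. Conclusions

We have determined how much a one-pass reduced basis must lose against the Kolmogorov width when the rank overhead satisfies $L\gtrsim\log^2T$. The loss has order $\sqrt\Delta$ in general and is exponential in $\Delta$ for deterministic inner-product rules. Short sketches of the original snapshots separate the two cases: they allow squared rounding errors to add, whereas rounding from compressed data can amplify earlier errors.

The exact trade-off for smaller overhead remains open; there our lower bounds hold but are not matched. It would also be useful to obtain the TT result with less side information, so that it saves storage for small mode sizes.

## Appendix A. Proof of Lemma 4.2

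Put $M_\perp=(I-P_U)M$, and let $S$ have $k$ rows. With probability at least $1-p$,
$$\|Z^TS^TSZ-I\|_2\leq\frac\eta4,\qquad\big|\|SM_\perp\|_F^2-\|M_\perp\|_F^2\big|\leq\frac\eta4\|M_\perp\|_F^2,\qquad\|Z^TS^TSM_\perp\|_F\leq\frac\eta4\|M_\perp\|_F.$$
The first bound holds because the singular values of $SZ$ lie within $(\sqrt m+x)/\sqrt k$ of $1$, except with probability $2e^{-x^2/2}$ [21]. The second is Bernstein's inequality for a weighted sum of squared Gaussians.

For the third bound, condition on $SZ$, with $\|SZ\|_2\leq2$. The matrix $SM_\perp$ is independent of $SZ$. The norm in question has mean at most $2\sqrt{m/k}\,\|M_\perp\|_F$. As a function of the underlying standard Gaussians, it is $2\|M_\perp\|_F/\sqrt k$-Lipschitz. Gaussian concentration gives the bound.

Writing $M-B=M_\perp+ZX$ and expanding the square proves statement 1. Statement 2 follows from
$$Z(SZ)^+SM-P_UM=Z(Z^TS^TSZ)^{-1}Z^TS^TSM_\perp.\qquad\square$$
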